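\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{The exact risk of convex robust reduced-rank regression without incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for convex methods that combine rank reduction with outlier detection rely on incoherence conditions. In robust reduced-rank regression, the known condition fails whenever the design has full row rank, which is the typical case with more predictors than observations. We determine what Huber's loss achieves in this case. Combined with a rank constraint, it is no better in the worst case than ordinary reduced-rank regression. Combined with the nuclear norm, it satisfies an oracle inequality with leading constant one, with no incoherence assumption and for outliers of any size. The rate exceeds the minimax rate by a factor of at most $\log\kappa/\log\log\kappa$, where $\kappa$ is the signal-to-noise ratio of the low-rank component. A matching lower bound gives the exact order of the worst-case risk in the rank, the number of outliers and $\kappa$. The results apply in particular to outlier pursuit in robust principal component analysis. They do not extend to element-wise outliers: principal component pursuit loses a polynomial factor under every tuning.
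\end{abstract}

\section{Introduction}

Suppose that $m$ responses and $p$ predictors are recorded on $n$ units, a few of which are anomalous. The multivariate mean-shift model is
\begin{equation}
Y=XB^*+C^*+\cE, \label{model}
\end{equation}
where $X\in\mathbb R^{n\times p}$ is a fixed design of rank $q$, the matrix $B^*\in\mathbb R^{p\times m}$ has rank at most $r$, at most $J$ rows of $C^*$ are nonzero, and $\cE$ has independent $N(0,\sigma^2)$ entries. Accuracy is measured by the prediction error
$$
\hat M=\|X\hat B+\hat C-XB^*-C^*\|_\F^2,
$$
which is meaningful whether or not the two components can be separated.

\citet{she2017} proposed least squares with a rank constraint on $B$ and a penalty on the rows of $C$, and showed that this amounts to M-estimation. With a bounded nonconvex penalty, and hence a redescending $\psi$-function, their global minimizer has risk $O[\sigma^2\{r(q+m)+J(m+\log n)\}]$ on every design. This rate is essentially minimax. For the convex group $\ell_1$ penalty, which gives Huber's $\psi$, they obtained the same rate under an incoherence condition. As we explain in Section \ref{sec:mot}, that condition never holds when $q=n$, the generic situation for $p\ge n$. What does Huber's $\psi$ achieve there?

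Other analyses of convex methods do not answer this question. Those for regression use restricted eigenvalue conditions or random designs \citep{thompson2020,tan2023}. For $X=I$, penalizing the nuclear norm of $B$ and the row norms of $C$ is known as outlier pursuit \citep{mccoy2011,xu2012}. \citet{xu2012} proved exact recovery for incoherent $B^*$ when the fraction of outliers is at most of order $1/r$. With noise, \citet{agarwal2012} imposed a known bound $\alpha$ on the row norms of $B^*$ and obtained the rate above plus $J\alpha^2$; \citet{klopp2017} likewise assumed bounded entries. These authors estimate the two components separately, and for that purpose some such assumption is needed. As a bound on $\hat M$, however, the term $J\alpha^2$ grows at least linearly in the signal-to-noise ratio, and faster if some rows are dominant. Worst-case approximation guarantees are available for different, iterative algorithms \citep{bhaskara2018}.

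We show that the convex estimator needs no such assumption, and we find its exact rate. Let $\kappa$ be the signal-to-noise ratio in Definition \ref{def:class}. For a whitened design with $q=n$, $\log n\le m\le n$ and the usual tuning, the worst-case risk is of order
\begin{equation}
\sigma^2\min\left[rn+Jm+\frac{rn\log\kappa}{\log\{2+rn\log\kappa/(Jm)\}},\ \ (r+J)n,\ \ nm\right]. \label{rate}
\end{equation}
Here $rn+Jm$ is the minimax rate, and $(r+J)n$ is the rate of ordinary reduced-rank regression with its rank increased by $J$. The size of the outliers plays no role in \eqref{rate}. Robustness is lost only as the \emph{signal} becomes stronger, and it is lost very slowly.

For example, take $r=1$, $m=J=n^{1/2}$ and $\kappa=n^2$. The minimax rate is $n$, and the convex estimator has rate $n\log n/\log\log n$. Huber's loss with an exact rank constraint has rate $n^{3/2}$ under the best tuning, which is the error of $Y$ itself.

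Section \ref{sec:method} shows why the rank constraint fails and describes the convex criterion. Section \ref{sec:theory} gives the upper and lower bounds and treats element-wise outliers. Section \ref{sec:comp} discusses computation and an unknown noise level. The proofs are in the Appendix.

We write $\|\cdot\|_\F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\|\cdot\|$ for the Euclidean norm of a vector. The sum and the maximum of the row norms of $C$ are $\|C\|_{2,1}$ and $\|C\|_{2,\infty}$. The rank of $B$ is $r(B)$, and $J(C)$ is the number of nonzero rows of $C$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Results of \citet{she2017} are numbered as in the arXiv version.

\begin{definition}[Signal class]\label{def:class}
Let $\kappa(B)=1+\|XB\|_2^2/\{\sigma^2(n+m)\}$ and
$$
\cS(r,J,\kappa)=\{(B,C): r(B)\le r,\ J(C)\le J,\ \kappa(B)\le\kappa\}.
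$$
\end{definition}

\section{Huber's Loss with a Design of Full Row Rank}\label{sec:method}

\subsection{Motivation}\label{sec:mot}

From now on $q=n$. Theorem 6 of \citet{she2017} concerns
\begin{equation}
\min_{B,C}\ \tfrac12\|Y-XB-C\|_\F^2+\lambda\|C\|_{2,1}\quad\text{subject to } r(B)\le\bar r. \label{constr}
\end{equation}
With $\mathcal J$ the set of outliers, it assumes that
$$
(1+\vartheta)\|C'_{\mathcal J}\|_{2,1}\le\|C'_{\mathcal J^c}\|_{2,1}+K|\mathcal J|^{1/2}\|(I-\mathcal P)C'\|_\F
$$
for all $C'$ and all orthogonal projections $\mathcal P$ of rank at most $2\bar r$ into the column space of $X$. Let $C'$ have a single nonzero row $i\in\mathcal J$, and let $\mathcal P$ project onto the $i$th coordinate. The right-hand side is then zero, so the assumption fails whenever $\bar r\ge1$ and an outlier is present. The estimator fails as well.

\begin{theorem}\label{th:constr}
Let $2\le m\le n/4$, $J\ge1$ and $\kappa\ge2$. For every $\bar r\ge0$ and $\lambda>0$, any global minimizer of \eqref{constr} satisfies
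$$
\sup_{\cS(1,J,\kappa)}E(\hat M)\gtrsim\sigma^2 n\min(J,m,\kappa).
$$
\end{theorem}

For $\kappa\ge J$ this is the rate of ordinary reduced-rank regression with rank $\min(1+J,m)$. The reason is that Huber's loss is unbounded, while using an available unit of rank costs nothing. Large outliers therefore take all the available rank.

\subsection{The convex criterion}

The nuclear norm charges for the size of whatever is placed in $B$. This suggests the convex case of the doubly penalized criterion of \citet{she2017},
\begin{equation}
\min_{B,C}\ \tfrac12\|Y-XB-C\|_\F^2+\lambda_B\|B\|_*+\lambda_C\|C\|_{2,1}. \label{conv}
\end{equation}
We scale the design so that $\|X\|_2=1$, and write $1/\chi$ for its $n$th singular value. Penalizing $\|XB\|_*$ in place of $\|B\|_*$ is equivalent to whitening the design so that $XX^\T=I$. Thus $\chi=1$ can be arranged for every design of full row rank.

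The optimality conditions show that the residual matrix of \eqref{conv} is $\Psi(Y)$, where $\Psi$ is the Euclidean projection onto
\begin{equation}
\cK=\{R\in\mathbb R^{n\times m}:\|X^\T R\|_2\le\lambda_B,\ \|R\|_{2,\infty}\le\lambda_C\}. \label{K}
\end{equation}
The map $\Psi$ is a matrix version of Huber's $\psi$. The fit $Y-\Psi(Y)$ is unique, even if $(\hat B,\hat C)$ is not.

\section{Nonasymptotic Risk Analysis}\label{sec:theory}

Define
$$
Q(r,J,\kappa)=\min\Big[\min_{\ell=1,2,\ldots}\{\ell r(n+m)+\kappa^{1/\ell}J(m+\log n)\},\ (r+J)(n+m),\ nm\Big].
$$
For $\alpha,\beta>0$, elementary calculus gives
$$
\min_\ell(\ell\alpha+\kappa^{1/\ell}\beta)\asymp\alpha+\beta+\frac{\alpha\log\kappa}{\log(2+\alpha\log\kappa/\beta)}.
$$
Hence $\sigma^2Q$ has the order \eqref{rate} when $\log n\le m\le n$.

\begin{theorem}\label{th:upper}
Let $\lambda_B=A\sigma(n+m)^{1/2}$ and $\lambda_C=A\sigma(m+\log n)^{1/2}$ with $A\ge10$. For arbitrary $(B^*,C^*)$, any solution to \eqref{conv} satisfies
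$$
E(\hat M)\le\inf_{B,C}\Big[\|XB+C-XB^*-C^*\|_\F^2+6A^2\chi^2\sigma^2Q\{r(B),J(C),\kappa(B)\}\Big]+\sigma^2 .
$$
\end{theorem}

The tuning does not involve $r$, $J$ or $\kappa$. The singular vectors of $XB^*$ are unrestricted, as are the positions, directions and sizes of the outliers. The fitted model is also parsimonious.

\begin{corollary}\label{cor}
In Theorem \ref{th:upper}, let $A=10$, $\chi=1$ and $(B^*,C^*)\in\cS(r,J,\kappa)$. Then
$$
E(\hat M)\lesssim\sigma^2\{r(n+m)\log(e\kappa)+J(m+\log n)+1\}.
$$
With probability at least $1-2n^{-6}e^{-6m}$, we also have $r(\hat B)\le4\hat M/\lambda_B^2$ and $J(\hat C)\le4\hat M/\lambda_C^2$.
\end{corollary}

\begin{remark}
For large $\kappa$, the rate \eqref{rate} exceeds $\sigma^2(rn+Jm)$ by a factor of order at most $\log\kappa/\log\log\kappa$. If $\kappa$ is polynomial in $n$, the factor is bounded when $Jm\ge rn\log n$, and also when $Jm\le rn^{1-c}$ for a fixed $c>0$. If $q<n$, one may use \eqref{conv} with $X$ replaced by $I$. The bound then holds for any design, and is nearly optimal when $q\asymp n$. We make no optimality claim for $q\ll n$.
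\end{remark}

\begin{remark}
The proof does not compare $\hat B$ with $B^*$, since the two may be far apart. Without noise, and for $X=I$, the residual $R$ solves a Sylvester equation
$$
(I+D)R+RW=B^*+C^*,
$$
where $D$ is diagonal and both $D$ and $W$ are positive semidefinite. Solutions of such equations with a low-rank right-hand side have numerical rank logarithmic in the spread of the spectra; see \citet{beckermann2017}. We prove a related count that separates the signal from the outliers. The signal contributes at most $r$ fitted factors on each scale of the spectrum of $W$, while the outliers have a single budget $J\lambda_C^2$ for all scales together.
\end{remark}

The signal can indeed be counted on every scale, and so the dependence on $\kappa$ in Theorem \ref{th:upper} cannot be improved.

\begin{theorem}\label{th:lower}
Let $XX^\T=I$, $\log n\le m\le n$, $1\le r\le m$ and $1\le J\le n$. There is a universal constant $\kappa_0$ for which the following hold.

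(i) Let $\kappa\ge\kappa_0$. With the tuning of Theorem \ref{th:upper}, any solution to \eqref{conv} satisfies
$$
\sup_{\cS(r,J,\kappa)}E(\hat M)\gtrsim\sigma^2Q(r,J,\kappa).
$$
If also $\kappa\ge m^4$, this holds for every fixed $\lambda_B,\lambda_C>0$.

(ii) Replace the penalty in \eqref{conv} by $\sum_sP_B(\sigma_s^B)+\sum_iP_C(\|c_i\|)$, where $\sigma_s^B$ are the singular values of $B$ and $c_i$ are the rows of $C$. For any convex $P_B,P_C:[0,\infty)\to[0,\infty)$ that vanish at zero,
$$
\sup_{\cS(r,J,\infty)}E(\hat M)\gtrsim\sigma^2n\min(r+J,m).
$$
\end{theorem}

\begin{remark}
\citet{she2017} argued for redescending $\psi$-functions by comparing upper bounds. Part (ii) supplies a lower bound: over unbounded signals, no convex criterion of this form improves on ordinary reduced-rank regression. Unlike the examples of \citet{zhang2017} for separable penalties in sparse regression, ours use a perfectly conditioned $X$. The loss is specific to this family of criteria. For instance, singular value thresholding applied separately to blocks of $m$ rows has risk $O\{\sigma^2(rn+Jm)\}$, because the ranks of the blocks sum to at most $r\lceil n/m\rceil+J$. That procedure gives neither common factors nor a set of outliers.
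\end{remark}

One might expect a similar theory for element-wise outliers, with $\|C\|_{2,1}$ replaced by $\sum_{i,k}|c_{ik}|$. For $X=I$ this is the penalized form of principal component pursuit \citep{candes2011}. The analogous rate for rank $r$ and $s$ outlying cells would be $r(n+m)+s$, up to logarithms of $n$ and $\kappa$. No such bound holds.

\begin{theorem}\label{th:cell}
Let $X=I$, $n=m\ge16^t$ and $r=3^t$ for an integer $t\ge1$. For every $\lambda_B,\lambda_C>0$, the element-wise version of \eqref{conv} has
$$
E(\hat M)\ge\sigma^2n\,r^{\log4/\log3}/64
$$
at some $(B^*,C^*)$ of one of the following two kinds:

(a) $C^*=0$, $r(B^*)\le r$ and $\|B^*\|_2\le5\sigma n^{3/2}$;

(b) $B^*=0$, and $C^*$ has $n$ nonzero cells.
\end{theorem}

For $n=16^t$, the ratio of this bound to $\sigma^2n(r+\log n)$ grows faster than $n^{0.1}$.

\section{Computation and Tuning}\label{sec:comp}

For a whitened design, \eqref{conv} can be solved in terms of $L=XB$. Start from $L=0$. Set $C$ to the row-wise soft thresholding of $Y-L$ at $\lambda_C$, set $L$ to the singular value soft thresholding of $Y-C$ at $\lambda_B$, and repeat. This is Dykstra's algorithm for the two constraints in \eqref{K}, so $Y-L-C$ converges to $\Psi(Y)$ \citep{boyle1986}.

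The only unknown in the tuning is $\sigma$. It can be estimated as a concomitant scale \citep{huber1981,sun2012}, by minimizing the jointly convex function
\begin{equation}
\frac{\|Y-XB-C\|_\F^2}{2s}+\frac{nms}{2}+20(n+m)^{1/2}\|B\|_*+20(m+\log n)^{1/2}\|C\|_{2,1} \label{scaled}
\end{equation}
over $B$, $C$ and $s>0$.

\begin{theorem}\label{th:scaled}
There are universal constants $c,c'>0$ with the following property. Suppose that $(B^*,C^*)\in\cS(r,J,\kappa)$ and $\chi^2Q(r,J,\kappa)\le c\,nm$. With probability at least $1-3n^{-6}e^{-6m}-2e^{-c'nm}$, the minimum of \eqref{scaled} is attained, and every minimizer has $\sigma/2\le\hat s\le2\sigma$ and $\hat M\lesssim\chi^2\sigma^2Q(r,J,\kappa)$.
\end{theorem}

\appendix
\section{Proofs}

\subsection{Notation and preliminaries}

By rescaling, take $\sigma=1$. Write $a=\lambda_B$, $b=\lambda_C$, $T^*=XB^*+C^*$, $\hat T=X\hat B+\hat C$ and $\hat R=Y-\hat T$. Then $\hat T-T^*=\cE-\hat R$. The support function of $\cK$ is
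$$
f(T)=\max_{Z\in\cK}\langle Z,T\rangle=\min\{a\|B\|_*+b\|C\|_{2,1}:XB+C=T\}.
$$
A matrix $R\in\cK$ equals $\Psi(T)$ if and only if
\begin{equation}
\langle T-R,R-Z\rangle\ge0\quad\text{for all }Z\in\cK, \label{proj}
\end{equation}
that is, $f(T-R)=\langle R,T-R\rangle$. We use Gaussian concentration for Lipschitz functions, and the fact that the expected extreme singular values of $\cE$ lie between $|n^{1/2}-m^{1/2}|$ and $n^{1/2}+m^{1/2}$ \citep{davidson2001}. The coordinate vectors of $\mathbb R^m$ are $e_1,\ldots,e_m$.

\subsection{Proof of Theorem \ref{th:constr}}

We may assume $\bar r\le m$. Let $\hat L=X\hat B$, with rows $\hat l_i$, and let $\Pi$ project onto an $\bar r$-dimensional subspace that contains these rows. Since $q=n$, every $\hat L+\Delta\Pi$ is feasible, and so $\hat R\Pi=0$. Put $k=\min(J,\lfloor m/2\rfloor)$.

If $\bar r\ge k$, take $T^*=0$. Then $\hat T\Pi=\cE\Pi$, and $E(\hat M)\ge kE\{\sigma_{\min}^2(\cE)\}\ge kn/4$.

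Now let $\bar r<k$. Row $i$ of $\hat R$ is $w_i(y_i-\hat l_i)$ for some $w_i\in(0,1]$. Thus $\hat l_i=\Pi y_i$, and row $i$ of $\hat T(I-\Pi)$ is a multiple of $(I-\Pi)y_i$. Let row $i$ of $T^*$ be $ue_i$ for $i\le\bar r$ and $te_m$ for $i>\bar r$, where $t^2=\min(\kappa-1,m)$. This mean belongs to $\cS(1,J,\kappa)$.

Fix $\cE$ and let $u\to\infty$. Fitting the first $\bar r$ rows exactly by $XB$, and the others by zero, gives a value of \eqref{constr} that does not depend on $u$. Hence $\hat R$ and $\hat C$ stay bounded, and $\hat l_i=ue_i+O(1)$ for $i\le\bar r$. It follows that $\Pi$ tends to the projection onto the first $\bar r$ coordinates.

For $i>\bar r$, the lower limit of the squared error in row $i$ is therefore at least the squared distance from $te_m$ to the line through $(0,\ldots,0,y_{i,\bar r+1},\ldots,y_{im})$. This equals
$$
\frac{t^2\xi_i}{\xi_i+(t+\cE_{im})^2},\qquad \xi_i=\sum_{\bar r<j<m}\cE_{ij}^2 .
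$$
The sum has at least $m/2$ terms. With probability bounded below by a positive universal constant, $\xi_i\ge m/4$ and $|\cE_{im}|\le1$, and then the ratio is at least $t^2/17$. There are at least $n/2$ such rows, and Fatou's lemma completes the proof. \qed

\subsection{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor}}

The main step is a bound on the residual of the noiseless problem.

\begin{lemma}\label{lem:det}
Let $a,b>0$ and $T=L+C$, where $r(L)\le r$, $\|L\|_2^2\le(\kappa-1)a^2$ and $J(C)\le J$. For every integer $\ell\ge1$, the matrix $R=\Psi(T)$ satisfies
$$
\|R\|_\F^2\le f(R)\le\chi^2\min\{3(\ell ra^2+\kappa^{1/\ell}Jb^2),\ 2(r+J)a^2,\ \min(n,m)a^2\}.
$$
\end{lemma}

\begin{proof}
The first inequality holds because $R\in\cK$. Let $(\bar B,\bar C)$ solve \eqref{conv} with $T$ in place of $Y$, so that $T=R+\bar C+X\bar B$. Let $\bar B=U\Lambda V^\T$ be a reduced singular value decomposition, and put $k=r(\bar B)$ and $W=V\Lambda V^\T/a$. The optimality conditions give
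$$
X^\T RV=aU,\qquad \bar C=DR,
$$
with $D$ diagonal and nonnegative. Write $R=R_0+R_1$, where $R_1$ keeps the rows on which $C$ is nonzero and $R_0$ keeps the others. Then $\|R_1\|_\F^2\le Jb^2$.

Let $x$ be a unit vector in the range of $W$, and put $u(x)=\|R_1x\|/a$. We have
$$
\langle Rx,X\bar Bx\rangle=a^2x^\T Wx,\qquad \|X\bar Bx\|\le a\|Wx\|,\qquad \|Rx\|\ge a .
$$
Moreover $\langle R_0x,\bar Cx\rangle\ge0$ because $D$ is diagonal, and $\langle R_0x,Cx\rangle=0$. Taking the inner product of $Tx$ with $R_0x=Rx-R_1x$ yields
\begin{equation}
\langle R_0x,Lx\rangle\ge\|R_0x\|^2+a^2\{x^\T Wx-u(x)\|Wx\|\}. \label{key}
\end{equation}
Suppose that $Lx=0$ and $u(x)\le1$. Then $\|R_0x\|^2\ge a^2\{1-u(x)^2\}\ge a^2\{1-u(x)\}$, and \eqref{key} gives
\begin{equation}
u(x)\ge\frac{1+x^\T Wx}{1+\|Wx\|}. \label{ratio}
\end{equation}
The right-hand side is at most one, so \eqref{ratio} holds whenever $Lx=0$. In particular, no nonzero vector in the range of $W$ is annihilated by both $L$ and $R_1$. Hence $k\le r+J$.

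Put $\rho=\kappa^{1/(2\ell)}$. For $j=1,\ldots,2\ell$, let $V_j$ be the span of the eigenvectors of $W$ whose eigenvalues $w$ satisfy $\rho^{j-1}<1+w\le\rho^j$. The space $V_j\cap\ker L$ has dimension at least $\dim V_j-r$. By \eqref{ratio}, its unit vectors have $u(x)\ge1/\rho$.

Every remaining unit eigenvector $x$ in the range of $W$ has eigenvalue $w>\kappa-1$. Since $\langle R_0x,Lx\rangle\le\|R_0x\|^2+\|Lx\|^2/4$, inequality \eqref{key} gives $w\{1-u(x)\}\le(\kappa-1)/4$. Thus $u(x)\ge3/4$.

We have found at least $k-2\ell r$ orthonormal vectors with $\|R_1x\|^2\ge a^2\kappa^{-1/\ell}/2$. Summing over them,
\begin{equation}
ka^2\le2\ell ra^2+2\kappa^{1/\ell}Jb^2. \label{rank}
\end{equation}

If $x\in\ker W\cap\ker L$, then $(I+D)Rx=Cx$, and so $R_0x=0$. Hence $r(R_0)\le k+r$. Also $\|R_0\|_2\le\|R\|_2\le\chi a$. Taking $B=X^\T(XX^\T)^{-1}Z$ in the definition of $f$ shows that $f(Z)\le\chi a\|Z\|_*$ for every $Z$. Therefore
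$$
f(R)\le f(R_0)+b\|R_1\|_{2,1}\le\chi^2a^2(k+r)+Jb^2,
$$
and \eqref{rank} gives the first bound. The other two follow from $f(R)\le\chi^2a^2r(R)$ and $r(R)\le\min(k+r+J,n,m)$.
\end{proof}

Next we show that most of the noise can be added to a point of $\cK$ without leaving $\cK$.

\begin{lemma}\label{lem:noise}
Let $a\ge10(n+m)^{1/2}$ and $b\ge10(m+\log n)^{1/2}$, and fix $R\in\cK$. There are a fixed orthogonal projection $\cE\mapsto\cE'$ of $\mathbb R^{n\times m}$ and an event $\mathcal A$ such that:

(i) $R\pm\cE'\in\cK$ on $\mathcal A$, and $\mathrm{pr}(\mathcal A^c)\le2n^{-6}e^{-6m}$;

(ii) $\mathrm{pr}(\|\cE-\cE'\|_\F>\|R\|_\F)\le n^{-6}e^{-6m}$;

(iii) $Z=R+\cE'1_{\mathcal A}$ satisfies $Z\in\cK$, $E(Z)=R$ and $E\|\cE-Z\|_\F^2\le2\|R\|_\F^2+1$.
\end{lemma}

\begin{proof}
Let $H$ index the rows of $R$ with norm above $b/2$. Let $U$ and $V$ contain the $k$ pairs of singular vectors of $X^\T R$ with singular values above $a/2$. Then $|H|\le4\|R\|_\F^2/b^2$ and $k\le4\|R\|_\F^2/a^2$.

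Let $\mathcal P$ project onto the vectors of $\mathbb R^n$ that vanish on $H$ and are orthogonal to the columns of $XU$. Set
$$
\cE'=\mathcal P\cE(I-VV^\T),\qquad \mathcal A=\{\|\cE'\|_2\le a/2,\ \|\cE'\|_{2,\infty}\le b/2\}.
$$
The rows of $\cE'$ in $H$ vanish, so on $\mathcal A$ every row of $R\pm\cE'$ has norm at most $b$. Since $U^\T X^\T\cE'=0$ and $\cE'V=0$, the matrix $X^\T(R\pm\cE')$ splits into two blocks with orthogonal row spaces and orthogonal column spaces. Their norms are at most $a$ and $a/2+a/2$. Thus $R\pm\cE'\in\cK$.

We have $\|\cE'\|_2\le\|\cE\|_2$, and each row of $\cE'$ is centred Gaussian with covariance at most $I$. Concentration gives $\mathrm{pr}(\mathcal A^c)\le e^{-6(n+m)}+ne^{-8(m+\log n)}$, which proves (i).

The variable $\|\cE-\cE'\|_\F^2$ is chi-squared with $d\le|H|m+k(n+m)\le0.08\|R\|_\F^2$ degrees of freedom. If $d=0$, (ii) is trivial. Otherwise $\|R\|_\F^2\ge\min(a,b)^2/4\ge25(m+\log n)$. The probability in (ii) is then at most $\exp(-\|R\|_\F^2/4)\le n^{-6}e^{-6m}$.

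The event $\mathcal A$ is symmetric in $\cE'$, so $E(Z)=R$. The matrices $\cE-\cE'$ and $\cE'1_{\mathcal A^c}$ are centred and orthogonal to each other. Hence
$$
E\|\cE-Z\|_\F^2=\|R\|_\F^2+d+E(\|\cE'\|_\F^21_{\mathcal A^c}).
$$
The last term is at most $\{3(nm)^2\,\mathrm{pr}(\mathcal A^c)\}^{1/2}\le1$.
\end{proof}

We now use a standard subgradient argument \citep{koltchinskii2011,oymak2016}. For any $T$ and any $Z\in\cK$,
$$
\langle\hat R,T-\hat T\rangle\le f(T)-f(\hat T)\le f(T)-\langle Z,\hat T\rangle .
$$
Substituting $\hat R=T^*-\hat T+\cE$ gives
$$
\langle\hat T-T^*,\hat T-T\rangle\le\langle\cE-Z,\hat T-T\rangle+f(T)-\langle Z,T\rangle.
$$
Twice the left-hand side is $\hat M+\|\hat T-T\|_\F^2-\|T-T^*\|_\F^2$, and so
\begin{equation}
\hat M\le\|T-T^*\|_\F^2+\|\cE-Z\|_\F^2+2\{f(T)-\langle Z,T\rangle\}. \label{basic}
\end{equation}

Take $T=XB+C$, $R=\Psi(T)$, and $Z$ from Lemma \ref{lem:noise}. By \eqref{proj},
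$$
f(T)\le f(T-R)+f(R)=\langle R,T\rangle-\|R\|_\F^2+f(R).
$$
Taking expectations in \eqref{basic} therefore gives $E(\hat M)\le\|T-T^*\|_\F^2+2f(R)+1$. Since $a^2\ge n+m$, Lemma \ref{lem:det} applies with $L=XB$ and $\kappa=\kappa(B)$. It gives $f(R)\le3A^2\chi^2Q\{r(B),J(C),\kappa(B)\}$, which proves Theorem \ref{th:upper}.

For Corollary \ref{cor}, take $\ell=\lceil\log(e\kappa)\rceil$. As in Lemma \ref{lem:noise}, $\|\cE\|_2\le a/2$ and $\|\cE\|_{2,\infty}\le b/2$ hold with the stated probability. Each right singular vector $v$ of $\hat B$ with a nonzero singular value has $\|\hat Rv\|\ge a$, so $\|(\cE-\hat R)v\|\ge a/2$. Each row with $\hat c_i\ne0$ has residual norm $b$, so that row of $\cE-\hat R$ has norm at least $b/2$. Summing squares gives the two bounds. \qed

\subsection{Proof of Theorem \ref{th:lower}}

The next lemma is a quantitative form of the large signal bias of \citet{bellec2018}.

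\begin{lemma}\label{lem:bias}
Let $R=\Psi(T)\ne0$ and $T^*=\mu T$, where $\mu=1+\nu/\|R\|_\F^2$ and $\nu=nm$. Then $E(\hat M)\ge\|R\|_\F^2/4$. This holds for the projection onto any closed convex set $\cK$. Under the assumptions of Lemma \ref{lem:noise}, one may take $\nu=1$.
\end{lemma}

\begin{proof}
For $Z\in\cK$, applying \eqref{proj} to $Y$ gives
\begin{equation}
\mu\langle T,Z-\hat R\rangle\le\langle\hat R-\cE,Z-\hat R\rangle\le\|Z-\cE\|_\F^2/4. \label{biasineq}
\end{equation}
Take $Z=R$ if $\nu=nm$, and take $Z$ from Lemma \ref{lem:noise} if $\nu=1$. Put $\bar R=E(\hat R)\in\cK$. By \eqref{proj} and \eqref{biasineq},
$$
\mu\langle R,R-\bar R\rangle\le\mu\langle T,R-\bar R\rangle\le(\|R\|_\F^2+\nu)/2=\mu\|R\|_\F^2/2 .
$$
Hence $\|\bar R\|_\F\ge\|R\|_\F/2$. Finally, $E(\hat M)=E\|\cE-\hat R\|_\F^2\ge\|\bar R\|_\F^2$.
\end{proof}

Part (i). Here $\|X^\T R\|_2=\|R\|_2$, and every matrix $L$ equals $XB$ for some $B$ of the same rank. Since $\log n\le m\le n$, it suffices to prove the bound with $Q$ replaced by
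$$
Q_0=\min\{\min_\ell(\ell rn+\kappa^{1/\ell}Jm),\ (r+J)n,\ nm\}\ge rn .
$$
If $a^2<n/4$ or $b^2<m/4$, then $\|\hat R\|_\F^2\le nm/4$. The triangle inequality in $L^2$ then gives $E(\hat M)\ge nm/4$. So assume $a^2\ge n/4$ and $b^2\ge m/4$. Put $\epsilon=1/512$ and $\rho=Q_0/(Jm)$. In each of three cases we construct $T$ with $\|\Psi(T)\|_\F^2\gtrsim Q_0$.

\emph{Case 1: $\rho\le10$.} Let $T$ have $J$ nonzero rows that cycle through $(m/8)^{1/2}e_j$, $j=1,\ldots,m$. Then $\|T\|_2^2\le(J+m)/8\le a^2$, so $T\in\cK$. Thus $\Psi(T)=T$, and $\|T\|_\F^2=Jm/8\ge Q_0/80$.

\emph{Case 2: $\rho>10$ and $ra^2>\epsilon Q_0$.} Let the $n$ rows of $T$ cycle through $\{\epsilon Q_0/(2n)\}^{1/2}e_j$, $j=1,\ldots,r$. Then $r(T)=r$, $\|T\|_2^2\le\epsilon Q_0/r\le a^2$, and the squared row norms are below $m/4$. Again $\Psi(T)=T$, and $\|T\|_\F^2=\epsilon Q_0/2$.

\emph{Case 3: $\rho>10$ and $ra^2\le\epsilon Q_0$.} Put $\ell=\lfloor\epsilon Q_0/(ra^2)\rfloor$, $k=\ell r$ and $\delta=5/\rho$. Then $\epsilon Q_0/2\le ka^2\le\epsilon Q_0$. Consider the scaled Cauchy matrix
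$$
G_{ij}=\frac{2\rho^{i+j}}{\rho^{2i}+\rho^{2j}}\qquad(i,j=1,\ldots,\ell).
$$
It is symmetric with unit diagonal, and its off-diagonal row sums are at most $4/(\rho-1)\le\delta$. Let $\tilde G$ be $G$ with its rows scaled to unit length, and set
$$
F=I_r\otimes\tilde G,\qquad \Lambda=I_r\otimes\mathrm{diag}(\rho^2,\rho^4,\ldots,\rho^{2\ell}).
$$
The singular values of $F$ lie in $[(1-\delta)/(1+\delta),1+\delta]$. Since $(\rho^{2i}+\rho^{2j})G_{ij}=2\rho^i\rho^j$, the matrix $\Lambda F+F\Lambda$ has rank $r$.

Let $g=\lfloor a^2/\{b^2(1+\delta)^2\}\rfloor$ and $\Delta=a^2I_k-gb^2F^\T F$. Then $\Delta$ is positive semidefinite, and
$$
\|\Delta\|_2\le a^2\{1-(1-\delta)^2/(1+\delta)^4\}+b^2\le6\delta a^2+b^2 .
$$
Put $h=\lceil6\delta a^2/b^2\rceil+1$. Form $R$ by stacking $g$ copies of $bF$, which give the clean rows, and $h$ copies of $(\Delta/h)^{1/2}$, which give the outlying rows. Then $R^\T R=a^2I_k$. The clean rows have norm exactly $b$, and the outlying rows have norm at most $b$.

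We check the dimensions. From $k\le4\epsilon Q_0/n$ we get $k\le m$ and $k\le4\epsilon(r+J)\le4\epsilon(k+J)$, so $k\le8\epsilon J$. Therefore
$$
gk\le ka^2/b^2\le4\epsilon n,\qquad hk\le6\delta ka^2/b^2+2k\le136\epsilon J .
$$
There are thus at most $J$ outlying rows, and at most $n$ rows in all.

Let $D$ be the diagonal matrix that equals $\Lambda$ on each clean block and zero on the outlying blocks. Define
$$
T=R\Lambda+DR,
$$
and pad $R$ and $T$ with zeros to size $n\times m$. Then $R\in\cK$. Every clean block of $T$ equals $b(F\Lambda+\Lambda F)$, so the clean rows span a space of dimension at most $r$.

Now $T-R=R(\Lambda-I)+DR$. The first term multiplies columns of $R$, each of norm $a$, by nonnegative numbers. The second does the same to rows of norm $b$. Every $Z\in\cK$ has column norms at most $a$ and row norms at most $b$. Both terms therefore have a nonnegative inner product with $R-Z$. By \eqref{proj}, $\Psi(T)=R$, and $\|R\|_\F^2=ka^2\ge\epsilon Q_0/2$.

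To bound the size of $T$, use the integer $32\ell$ in the definition of $Q_0$. Since $32\ell rn\le Q_0/4$, we get $\kappa^{1/(32\ell)}\ge3\rho/4\ge\rho^{1/2}$. Thus $\rho^{4\ell}\le\kappa^{1/4}$, and
$$
\|T\|_2^2\le4\rho^{4\ell}a^2\le4\kappa^{1/4}\epsilon Q_0/r.
$$

It remains to check that $\mu T$ in Lemma \ref{lem:bias} belongs to the class. In Case 1 this is immediate, with $B^*=0$. In Cases 2 and 3, $\|\Psi(T)\|_\F^2\ge\epsilon n/2$. Hence $\mu\lesssim1$ for the tuning of Theorem \ref{th:upper}, and $\mu\lesssim m\le\kappa^{1/4}$ for arbitrary tuning. Also $Q_0\le\lceil\log\kappa\rceil rn+eJm$ and $\rho>10$ imply $Q_0/r\le2n\lceil\log\kappa\rceil$. It follows that
$$
\|\mu T\|_2^2\lesssim n\kappa^{3/4}\log\kappa .
$$
For a large enough universal $\kappa_0$, this gives $\|\mu T\|_2^2\le(\kappa-1)(n+m)$. The same bound holds for the clean rows of $\mu T$, which we take as $XB^*$. Lemma \ref{lem:bias} proves (i).

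Part (ii). Let $a,b\in[0,\infty]$ be the limiting slopes of $P_B$ and $P_C$, and define $\cK$ by \eqref{K}. Let $\phi(T)$ be the infimum of the penalty subject to $XB+C=T$. Its convex conjugate is
$$
\phi^*(Z)=\sum_sP_B^*(\sigma_s^Z)+\sum_iP_C^*(\|z_i\|).
$$
This function is nonnegative, infinite outside $\cK$, and finite on $\theta\cK$ for $0<\theta<1$. Since $\hat T\in\partial\phi^*(\hat R)$, we have $\hat R\in\cK$, and \eqref{biasineq} holds with $\phi^*(Z)$ added to its upper bound. As before, we may assume $a^2\ge n/4$ and $b^2\ge m/4$.

Choose $\kappa$ so large that $Q_0=n\min(r+J,m)$, and take $T$ and $R=\Psi(T)$ from part (i). In Case 3, $a$ is finite, and replacing $b$ by $\min(a,b)$ leaves $\cK$ unchanged, so the construction applies. Use $Z=\theta R$ and take expectations. Letting $\mu\to\infty$ and then $\theta\to1$ gives $\limsup_\mu\langle T,R-\bar R\rangle\le0$. By \eqref{proj}, $\liminf_\mu\|\bar R\|_\F\ge\|R\|_\F$, and the result follows. \qed

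\subsection{Proof of Theorem \ref{th:cell}}

The residual is now the projection of $Y$ onto $\cK=\{R:\|R\|_2\le a,\ \max_{i,k}|R_{ik}|\le b\}$. The required bound is $4^tn/64$. If $a^2<n/4$ or $b<1/2$, the risk at $T^*=0$ is at least $n^2/4$, as above. So assume $a^2\ge n/4$ and $b\ge1/2$.

If $b\ge2^{t-1}$, then $T=2^{t-1}I_n$ belongs to $\cK$. Lemma \ref{lem:bias} gives the bound at a mean of kind (b).

Let $b<2^{t-1}$, and write $O_h$ for the $h\times h$ matrix of ones. We use the Kronecker powers
$$
H=(O_4-2I_4)^{\otimes t},\qquad F=(O_4-4I_4)^{\otimes t},
$$
a construction known from work on the sign rank of Hadamard matrices \citep{forster2001}. The matrix $H$ has entries $\pm1$ and norm $2^t$. The matrix $F$ has rank $3^t$ and norm $4^t$. Its entries have the signs of those of $H$, and modulus at least one.

Put $h=\lfloor n^{1/2}/(2^{t+1}b)\rfloor\ge1$. Then $4^th\le n$ and $n^{1/2}/4\le2^thb\le n^{1/2}/2$. Let $T=bF\otimes O_h$ and $R=bH\otimes O_h$, padded with zeros. The matrix $R$ is obtained by clipping the entries of $T$ at $\pm b$, and $\|R\|_2=2^thb\le a$. Hence $R$ is the projection of $T$ onto $\cK$, and $\|R\|_\F^2=4^t(2^thb)^2\ge4^tn/16$.

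In Lemma \ref{lem:bias} we have $\mu\le17n/4^t$. Since $\|T\|_2\le2^{t-1}n^{1/2}$, it follows that $\|\mu T\|_2\le5n^{3/2}$. The lemma gives the bound at a mean of kind (a). \qed

\subsection{Proof of Theorem \ref{th:scaled}}

Take $a$, $b$, $\cK$ and $f$ as in Theorem \ref{th:upper} with $A=10$. For fixed $s$, minimizing \eqref{scaled} amounts to solving \eqref{conv} with parameters $(ta,tb)$, where $t=2s$. Denote the resulting error by $\hat M_t$.

Let $R=\Psi(T^*)$ and $T=T^*-R$. Lemma \ref{lem:det} gives $\|R\|_\F^2\le300\chi^2Q(r,J,\kappa)$. Apply Lemma \ref{lem:noise} to $R$. With the stated probability,
$$
R\pm\cE'\in\cK,\qquad \|\cE-\cE'\|_\F\le\|R\|_\F,\qquad 3/4\le\|\cE\|_\F/(nm)^{1/2}\le5/4 .
$$
On this event, \eqref{proj} forces $\langle T,\cE'\rangle=0$. For $1\le t\le4$, the matrix $Z=tR+\cE'$ lies in $t\cK$ and satisfies $\langle Z,T\rangle=tf(T)$. Applying \eqref{basic} to the penalty $tf$ gives, for all these $t$ simultaneously,
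$$
\hat M_t\le\{1+(1+t)^2\}\|R\|_\F^2\le26\|R\|_\F^2 .
$$

For small $c$ the right-hand side is below $nm/16$. The residual $\hat R_s$ therefore satisfies $1/2<\|\hat R_s\|_\F/(nm)^{1/2}<3/2$ for $1/2\le s\le2$. The minimum of \eqref{scaled} over $(B,C)$ is a convex function of $s$ with derivative $nm/2-\|\hat R_s\|_\F^2/(2s^2)$. This derivative is negative at $s=1/2$ and positive at $s=2$. The minimum is thus attained, and only between these two values, where the bound on $\hat M_t$ applies. \qed

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2012)]{agarwal2012} Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 1171--1197.
\bibitem[Beckermann and Townsend(2017)]{beckermann2017} Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 1227--1248.
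\bibitem[Bellec(2018)]{bellec2018} Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem[Bhaskara and Kumar(2018)]{bhaskara2018} Bhaskara, A. and Kumar, S. (2018). Low rank approximation in the presence of outliers. arXiv:1804.10696.
\bibitem[Boyle and Dykstra(1986)]{boyle1986} Boyle, J. P. and Dykstra, R. L. (1986). A method for finding projections onto the intersection of convex sets in Hilbert spaces. In \emph{Advances in Order Restricted Statistical Inference}, 28--47. Springer.
\bibitem[Cand\`es et al.(2011)]{candes2011} Cand\`es, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? \emph{J. ACM} 58, article 11.
\bibitem[Davidson and Szarek(2001)]{davidson2001} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366. North-Holland.
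\bibitem[Forster et al.(2001)]{forster2001} Forster, J., Krause, M., Lokam, S. V., Mubarakzjanov, R., Schmitt, N. and Simon, H. U. (2001). Relations between communication complexity, linear arrangements, and computational complexity. In \emph{Proc. FSTTCS}, 171--182.
\bibitem[Huber(1981)]{huber1981} Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.
\bibitem[Klopp et al.(2017)]{klopp2017} Klopp, O., Lounici, K. and Tsybakov, A. B. (2017). Robust matrix completion. \emph{Probab. Theory Related Fields} 169, 523--564.
\bibitem[Koltchinskii et al.(2011)]{koltchinskii2011} Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.
\bibitem[McCoy and Tropp(2011)]{mccoy2011} McCoy, M. and Tropp, J. A. (2011). Two proposals for robust PCA using semidefinite programming. \emph{Electron. J. Statist.} 5, 1123--1160.
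\bibitem[Oymak and Hassibi(2016)]{oymak2016} Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16, 965--1029.
\bibitem[She and Chen(2017)]{she2017} She, Y. and Chen, K. (2017). Robust reduced-rank regression. \emph{Biometrika} 104, 633--647. arXiv:1509.03938.
\bibitem[Sun and Zhang(2012)]{sun2012} Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika} 99, 879--898.
\bibitem[Tan et al.(2023)]{tan2023} Tan, K. M., Sun, Q. and Witten, D. (2023). Sparse reduced rank Huber regression in high dimensions. \emph{J. Amer. Statist. Assoc.} 118, 2383--2393.
\bibitem[Thompson(2020)]{thompson2020} Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
\bibitem[Xu et al.(2012)]{xu2012} Xu, H., Caramanis, C. and Sanghavi, S. (2012). Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory} 58, 3047--3064.
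\bibitem[Zhang et al.(2017)]{zhang2017} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Statist.} 11, 752--799.
\end{thebibliography}

\end{document}
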